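\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\OO}{\mathcal O}

\begin{document}

\title[White noise perturbations of Lyapunov stable systems]{Sharp time scales for white noise perturbations of Lyapunov stable analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 34D10, 34D20, 60H10
\end{quote}
\begin{quote}
\noindent{\bf Abstract.}
We study autonomous real-analytic systems with a Lyapunov stable, possibly non-isolated equilibrium, perturbed by white noise with bounded coefficients and small intensity $\mu$. If there is a Lyapunov function with bounded derivatives, the equilibrium is known to be stable in probability for $t\leq o(\mu^{-2})$, and for all $t$ when the noise amplitude is square integrable. We determine what remains of these results without such a function. The longest interval that can be guaranteed has length $\OO(\mu^{-2/3})$ in the plane and $\OO(\log\mu^{-1})$ in every dimension $n\geq3$. We describe all planar equilibria for which the bound $o(\mu^{-2})$ fails; their exact time scales are $\mu^{-2/3},\mu^{-6/5},\mu^{-10/7},\dots$. Damping of the noise amplitude like $t^{-a}$ preserves stability for all planar systems of this class if and only if $a>3/2$. For $n\geq 3$ exponential damping suffices, but one explicit polynomial system of degree five is destabilized by isotropic additive noise with any subexponential damping.
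\medskip

\noindent{\bf Keywords:} Lyapunov stability, white noise, exit time, analytic vector field, heteroclinic network
\end{quote}}

\section{Problem statement}

Let $x=0$ be an equilibrium of the autonomous system
\begin{equation}\label{ODE}
\frac{dx}{dt}=f(x),\qquad x\in\mathbb R^n .
\end{equation}
Throughout the paper it is assumed to be Lyapunov stable: solutions that start close enough to the origin stay in any prescribed neighbourhood of it for all $t\geq0$. The equilibrium need not be isolated. The perturbed system is the It\^o equation
\begin{equation}\label{SDE}
dy(t)=f(y)\,dt+\mu\,G(y,t)\,dw(t),\qquad y(0)=y_0,\qquad 0<\mu\ll1,
\end{equation}
where $w$ is a multidimensional Wiener process and the matrix $G$ is continuous and Lipschitz in $y$. We are interested in the exit time $\tau_\varepsilon=\inf\{t\geq 0:|y(t)|\geq\varepsilon\}$. It does not depend on the values of $f$ outside the ball $|x|\leq\varepsilon$, so we always regard $f$ as cut off at infinity and globally Lipschitz.

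For a continuous function $\lambda:[0,\infty)\to(0,1]$ let $\mathcal P(\lambda)$ be the set of matrices with operator norm $\|G(y,t)\|\leq\lambda(t)$. The class $\mathcal P(1)$ describes persistent noise, and a decaying $\lambda$ describes damped noise. We use the notion of strong stability in probability from~\cite{Sul}.

\begin{Def}\label{D1}
Let $T=T(\mu)\in(0,\infty]$. The equilibrium is stable on $[0;T]$ for the class $\mathcal P$ if for all $\varepsilon,\nu>0$ there are $\delta,\mu_0>0$ such that
$$\PP(\tau_\varepsilon\leq T)\leq\nu\qquad\text{whenever}\quad |y_0|<\delta,\quad \mu<\mu_0,\quad G\in\mathcal P .$$
For $T=\infty$ the event is read as $\tau_\varepsilon<\infty$, and we speak of stability for all $t\geq0$.
\end{Def}

Sultanov~\cite{Sul} considers systems, not necessarily autonomous, that have a local Lyapunov function $V(x,t)$ with
\begin{gather}
|x|^2\leq V\leq A|x|^2,\qquad \partial_tV+f\cdot\nabla V\leq-\gamma V,\label{LF1}\\
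|\nabla V|^2\leq B|x|^2,\qquad |\partial_{x_i}\partial_{x_j}V|\leq C.\label{LF2}
\end{gather}
For $\gamma>0$ he proves stability under persistent noise on $[0;\mu^{-N}]$ for every $N$; see also~\cite{Sul2}. For $\gamma=0$ he obtains the intervals with $T=o(\mu^{-2})$, following Khapaev~\cite{Kha}, and stability for all $t\geq0$ when $\lambda\in L_2$. For autonomous systems the length of these intervals is well understood. If $\gamma>0$, exit times are exponentially large~\cite{FW}. If $\gamma=0$, the field $f=0$ shows that $o(\mu^{-2})$ is optimal. It remains to ask how far the hypothesis can be weakened. Lyapunov stability does not supply the bounds~\eqref{LF2}, or even a continuous time-independent Lyapunov function~\cite{AS}. One may hope that analyticity of $f$ makes up for this, as it does on the line.

In this paper we answer the question in every dimension. The table gives the conditions under which \emph{every} Lyapunov stable equilibrium of \emph{every} real-analytic system~\eqref{ODE} in $\mathbb R^n$ is stable in the sense of Definition~\ref{D1}.

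\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
 & on $[0;T]$ for $\mathcal P(1)$ & for all $t\geq0$ for $\mathcal P(\lambda)$\\ \hline
$n=1$ & iff $T=o(\mu^{-2})$ & with $\lambda=(1+t)^{-a}$: iff $a>1/2$\\
$n=2$ & iff $T=\OO(\mu^{-2/3})$ & with $\lambda=(1+t)^{-a}$: iff $a>3/2$\\
$n\geq3$ & iff $T=\OO(\log\mu^{-1})$ & yes if $\lambda=e^{-at}$, $a>0$; no if $\log\lambda(t)=o(t)$
\end{tabular}
\end{center}

The first row follows at once from~\cite{Sul}. The other two rest on our two main results. Theorem~\ref{T2} classifies the planar analytic equilibria for which the bound $o(\mu^{-2})$ fails and finds the exact time scale of each. Theorem~\ref{T5} exhibits a homogeneous polynomial field in $\mathbb R^3$ whose solutions satisfy $|x(t)|\leq e^{\pi}|x(0)|$, but from whose equilibrium additive noise escapes in logarithmic time, for each fixed initial point in an open cone. The examples for $n\geq2$ satisfy~\eqref{LF1} with $\gamma=0$ and an analytic $V$, so the loss comes from dropping~\eqref{LF2} alone.

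The local mechanisms in the examples are known. The time of noisy passage through a semistable point of a scalar equation was found by Sigeti and Horsthemke~\cite{SH} and studied rigorously by Giacomin and Merle~\cite{GM}. Scalar problems with decaying noise were treated by Pemantle~\cite{Pem} and Karatapanis~\cite{Kar}; the threshold in~\cite{Kar} agrees with ours after a change of time. What we add in the plane is the proof that, for stable analytic systems, this passage is the only obstruction to the bound $o(\mu^{-2})$. Random switching along heteroclinic networks in logarithmic time, and the memory effect that forbids some of the switches, were described in~\cite{StH,ASK} and established by Bakhtin~\cite{Bak}. We use both effects to build a network on which the noisy trajectory can gain an arbitrarily large factor in $|x|$, while the gain along deterministic trajectories is bounded. Our saddles are not isolated, so the theorem of~\cite{Bak} does not apply, and we give a direct proof.

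Below, $c$ and $C$ denote positive constants that do not depend on $\mu$.

\section{Stability on long time intervals}

We first estimate the contribution of the noise to a function of the trajectory. Let $\sigma\leq\sigma'\leq T$ be stopping times and let $\Phi$ be a $C^2$ function. Its \emph{remainder} $N(t)$ is defined by
$$\Phi(y(t))=\Phi(y(\sigma))+\int_\sigma^t (f\cdot\nabla\Phi)(y(s))\,ds+N(t),\qquad \sigma\leq t\leq\sigma',$$
and is kept constant before $\sigma$ and after $\sigma'$.

\begin{Lem}\label{L1}
Let $G\in\mathcal P(\lambda)$, and let $|\nabla\Phi|\leq M$ and $\|\nabla^2\Phi\|\leq M^2$ along the trajectory between $\sigma$ and $\sigma'$. Let $\varphi\geq1$ be a nondecreasing $C^1$ function with $D=\mu^2M^2\int_0^T\varphi^2\lambda^2\,dt<\infty$. Then $N(\infty)$ exists almost surely, and
$$\EE\sup_{t\leq t'}\varphi(t)\,|N(t')-N(t)|\leq C_n\big(D+\sqrt D\big).$$
\end{Lem}

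\begin{proof}
By It\^o's formula, $dN=\mu\nabla\Phi\cdot G\,dw+\frac12\mu^2\,{\rm tr}(GG^*\nabla^2\Phi)\,dt$. Hence $N$ converges, and Doob's inequality gives $\EE\sup|Z|\leq C_n(D+\sqrt D)$ for $Z(t)=\int_0^t\varphi\,dN$. Integration by parts in $N(t')-N(t)=\int_t^{t'}\varphi^{-1}dZ$ bounds this difference by $2\sup|Z|/\varphi(t)$.
\end{proof}

The weight is $\varphi=1$ unless another one is named. The following bound holds in all dimensions. It is an application of the standard Lyapunov--Perron method.

\begin{Th}\label{T1}
Let $f$ be $C^1$ near the Lyapunov stable equilibrium $x=0$. For all $a,\varepsilon>0$ there are $\delta,C>0$ such that
\begin{equation}\label{gen}
\PP(\tau_\varepsilon\leq T)\leq C\mu\Big(\int_0^Te^{2at}\lambda^2(t)\,dt\Big)^{1/2}
\end{equation}
for $|y_0|<\delta$, $G\in\mathcal P(\lambda)$ and $T\leq\infty$. In particular, the equilibrium is stable on $[0;T]$ for $\mathcal P(1)$ whenever $T=\OO(\log\mu^{-1})$.
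\end{Th}

\begin{proof}
By stability, $A=Df(0)$ has no eigenvalue with positive real part. We may decrease $a$, so assume that each eigenvalue either has real part less than $-a$ or is purely imaginary. Let $P_-$ and $P_0$ be the corresponding spectral projections. The operator
$$\mathcal Sz(t)=\int_0^te^{A(t-s)}P_-z(s)\,ds-\int_t^\infty e^{A(t-s)}P_0z(s)\,ds$$
is bounded on continuous functions with the norm $\|z\|_a=\sup_{t\geq0}e^{at}|z(t)|$, and $(\mathcal Sz)'=A\mathcal Sz+z$. Decrease $\varepsilon$ and change $f$ outside the ball $|x|\leq\varepsilon$ so that $F(x)=f(x)-Ax$ has global Lipschitz constant at most $1/(2\|\mathcal S\|)$. Switch off the noise at time $\min\{\tau_\varepsilon,T\}$. Neither change affects the event $\tau_\varepsilon\leq T$.

Put $D=\mu^2\int_0^Te^{2at}\lambda^2dt$; we may assume $D\leq1$. By Lemma~\ref{L1} with $\varphi=e^{at}$, the tail $R(t)=\mu\int_t^\infty G\,dw$ satisfies $\EE\|R\|_a\leq C\sqrt D$. For almost every path the contraction principle gives a solution of
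$$z=R+\mathcal S\big[AR+F(y+z)-F(y)\big],\qquad \|z\|_a\leq C\|R\|_a .$$
Since $(y+R)'=f(y)$, the function $x=y+z$ solves~\eqref{ODE}. Choose $\delta<\varepsilon/2$ so that $|x(0)|<2\delta$ implies $|x(t)|<\varepsilon/2$ for $t\geq0$. Then $\tau_\varepsilon\leq T$ requires $\|z\|_a\geq\delta$, and Markov's inequality gives~\eqref{gen}. For $T\leq K\log\mu^{-1}$ take $a=1/(2K)$.
\end{proof}

In the plane much more is true. The exceptional equilibria turn out to be unstable foci whose rotation is stopped by curves of fixed points.

\begin{Def}\label{D2}
The origin of $\mathbb R^2$ is a blocked focus of order $k$ if near it $f=gX$, with an analytic function $g\geq0$ and an analytic field $X$, and the following holds. The origin is a repelling focus of $X$: it is asymptotically stable for $-X$, and the nearby orbits wind around it infinitely often as $t\to-\infty$. The nonzero roots of $g$ form a nonempty finite family of disjoint arcs that issue from the origin and are transversal to $X$. Along each arc $g$ vanishes to a constant order, and the largest of these orders is $k$.
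\end{Def}

The orders are even because $g\geq0$. The next proof uses the nonaccumulation theorem of \'Ecalle and Ilyashenko~\cite{Eca,Ily}: \emph{an isolated singular point of a planar analytic field has a neighbourhood that contains no limit cycle.} Patching local Lyapunov functions in the order given by the flow is a familiar device; compare~\cite{AKM}. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

\begin{Lem}\label{L2}
Let $n=2$, and let $f$ be analytic near the Lyapunov stable equilibrium $x=0$. If the origin is not a blocked focus, then for every $\varepsilon>0$ there is a smooth function $W$ on $\mathbb R^2$ such that $W=0$ near the origin, $W=1$ for $|x|\geq\varepsilon$, and $f\cdot\nabla W\leq0$.
\end{Lem}

\begin{proof}
It is enough to treat small $\varepsilon$. If $x\cdot f\equiv0$, take $W=\chi(2|x|/\varepsilon)$. Otherwise write $f=gX$, where $g$ is a greatest common divisor of the germs $f_1,f_2$. The components of $X$ are coprime, so $X\neq0$ in a punctured disc $0<|x|<r_0$.

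\emph{Arcs and sectors.} By Puiseux's theorem, for small $r_0$ the zeros of $x_1x_2\,(x\cdot f)$ in the punctured disc form finitely many disjoint arcs. Each arc has a parametrization that is analytic up to the origin, so an analytic function restricted to it is either identically zero or has no zeros near the origin. After decreasing $r_0$ we therefore have three properties. Each arc meets every circle $|x|={\rm const}$ once and transversally. Each arc is either invariant for $X$ or everywhere transversal to $X$. The order of vanishing of $g$, possibly zero, is constant along each arc.

The arcs cut the punctured disc into open sectors, each contained in a quadrant. In a sector $S$ the functions $g$ and $x\cdot f$ do not vanish, so the orbits of $f$ in $S$ are those of $Y_S={\rm sign}(g|_S)X$. Call $S$ \emph{ingoing} if $x\cdot f<0$ there, and \emph{outgoing} otherwise. No forward orbit of $Y_S$ stays in a compact part of $\overline S\cap\{0<|x|<r_0\}$. Indeed, the Poincar\'e--Bendixson theorem would give a closed orbit there, and it would have to surround the origin.

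An outgoing sector has no invariant side. On such a side $x\cdot Y_S$ would be nonzero, hence positive. Orbits in $S$ starting arbitrarily near the origin would then follow this side up to $|x|=r_0/2$, contrary to stability. It follows from stability and the preceding paragraph that the orbit of every sufficiently small point $x$ of an outgoing sector reaches a transversal side. Let $e_S(x)$ be the distance from the origin at which it does so. This is a smooth first integral in $S$. It satisfies $e_S(x)\geq|x|$, and by stability $e_S(x)\to0$ as $x\to0$.

For an ingoing sector $S$ put $e_S=|x|$. Near an invariant arc $\Gamma$ put $e_\Gamma=|x|$; both adjacent sectors are ingoing. Near a transversal arc $\Gamma$ let $e_\Gamma$ be the local first integral of $X$ that equals $|x|$ on $\Gamma$. Thus each \emph{piece} $Q$, whether a sector or an arc, has a smooth function $e_Q$ with
$$f\cdot\nabla e_Q\leq0\ \text{ near }Q,\qquad e_Q\geq|x|\ \text{ on }Q,\qquad e_Q(x)\to0\ \text{ as }x\to0\text{ in }Q .$$
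For a transversal side $\Gamma$ of $S$, draw an arrow $S\to\Gamma$ if $Y_S$ leaves $S$ through $\Gamma$, and an arrow $\Gamma\to S$ otherwise. Invariant arcs get no arrows. The pieces are arranged in a ring, so a directed cycle can only go around the whole ring.

\emph{The case without a directed cycle.} Choose numbers $0<a_Q<\varepsilon/3$ one after another, moving against the arrows, so that for every arrow $Q\to Q'$
$$e_{Q'}<a_{Q'}\quad\text{on }\ Q'\cap\{|x|\leq3a_Q\}.$$
Put $W_Q=\chi(e_Q/a_Q)$. Choose $b>0$ so small that $e_Q<a_Q$ on $Q\cap\{|x|\leq2b\}$ for all $Q$, and let $\mathcal K=\{b\leq|x|\leq\varepsilon\}$. A flow box gives a smooth defining function $h$ of $\Gamma$ near $\Gamma\cap\mathcal K$, with $X\cdot\nabla h=1$ if $\Gamma$ is transversal and $X\cdot\nabla h=0$ if $\Gamma$ is invariant. For small $\eta$ the collars $|h|\leq2\eta$ of the arcs in $\mathcal K$ are disjoint. Moreover, for each arrow $Q\to Q'$ we have $W_Q\geq W_{Q'}$ in the corresponding half of the collar. Indeed, by continuity $W_{Q'}=0$ there when $|x|\leq3a_Q$, and $W_Q=1$ when $|x|\geq3a_Q$.

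Put $W=W_S$ in the part of $S\cap\mathcal K$ outside the collars. In the half of the collar of $\Gamma$ that lies in $\overline S$, put
$$W=W_\Gamma+\chi(|h|/\eta)\,(W_S-W_\Gamma).$$
Then $W$ is smooth, and in this half of the collar
$$f\cdot\nabla W\leq(W_S-W_\Gamma)\,f\cdot\nabla\chi(|h|/\eta)\leq0 .$$
The last inequality holds because $|h|$ decreases along $f$ if $S\to\Gamma$, increases if $\Gamma\to S$, and is conserved if $\Gamma$ is invariant. For small $\eta$, the function $W$ equals $0$ near the inner circle of $\mathcal K$ and $1$ near the outer one. We extend it by these constants.

\emph{The case of a directed cycle.} Now all arcs are transversal, and the fields $Y_S$ on the two sides of each arc cross it in the same direction. Hence $g$ does not change sign, and we may assume $g\geq0$.

Suppose that some forward orbit of $X$ never leaves an ingoing sector. It then tends to the origin and crosses the circles transversally. Decrease $r_0$ and add this orbit to the list of invariant arcs. This breaks the cycle, and the preceding construction applies, since it used only the smoothness of the arcs.

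Otherwise all orbits near the origin pass through every sector in turn. They define an increasing analytic return map $\Pi$ on one of the arcs, parametrized by $\rho=|x|>0$, and the whole turn shrinks to the origin as $\rho\to0$. By the nonaccumulation theorem, $\Pi(\rho)-\rho$ either vanishes identically or has a constant sign for small $\rho$. If it vanishes, the value of $\rho$ at which an orbit meets the arc is a smooth first integral $e$, and we take $W=\chi(e/a)$ with small $a$. If it is negative, $X$ has an attracting focus. We then take a small smooth closed transversal around the origin and put $W=\chi(2-H)$ inside it, where $H\geq0$ is the time along $X$ since crossing the transversal. If it is positive, $X$ has a repelling focus. Stability then forces $g$ to vanish on some arc, so the origin is a blocked focus.
\end{proof}

\begin{Th}\label{T2}
Let $n=2$, and let $f$ be analytic near the Lyapunov stable equilibrium $x=0$.
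\begin{itemize}
\item[(a)] If the origin is not a blocked focus, it is stable on $[0;T]$ for $\mathcal P(1)$ whenever $T=o(\mu^{-2})$.
\item[(b)] If the origin is a blocked focus of order $k$, it is stable on $[0;T]$ for $\mathcal P(1)$ if and only if
$$T=\OO(\mu^{-p_k}),\qquad p_k=\frac{2(k-1)}{k+1}\in\Big\{\frac23,\frac65,\frac{10}7,\dots\Big\}.$$
This condition is necessary already for the single matrix $G=I$.
\end{itemize}
\end{Th}

\begin{proof}
(a) Take $W$ from Lemma~\ref{L2} and $\delta$ such that $W=0$ for $|x|<\delta$. At time $\tau_\varepsilon$ the remainder of $W$ is at least $1$. By Lemma~\ref{L1},
\begin{equation}\label{caseA}
\PP(\tau_\varepsilon\leq T)\to0\quad\text{if}\quad\mu^2\int_0^T\lambda^2\,dt\to0,
\end{equation}
uniformly for $|y_0|<\delta$ and $G\in\mathcal P(\lambda)$.

(b) Let $\Sigma$ be a small smooth closed curve around the origin, transversal to $X$. Each point $x\neq0$ inside $\Sigma$ is obtained from a unique point $\psi(x)\in\Sigma$ by following $X$ for a time $H(x)\leq0$. The functions $\psi$ and $H$ are smooth, $H\to-\infty$ at the origin, and
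\begin{equation}\label{coord}
f\cdot\nabla\psi=0,\qquad f\cdot\nabla H=g\geq0 .
\end{equation}

\emph{Sufficiency.} Take $\Sigma$ inside the disc $|x|<\varepsilon$, and fix an arc $\Gamma$ on which $g$ has order $k$. Every orbit of $X$ crosses $\Gamma$ transversally at arbitrarily negative values of $H$. Since $\Sigma$ is compact, for each $H''\leq0$ there are a level $H'<H''$ and finitely many closed arcs $\Sigma_i$, whose interiors cover $\Sigma$, with the following property. Over each $\Sigma_i$ the curve $\Gamma$ contains the graph $H=\phi_i(\psi)$ of a smooth function with values in $[H'+1,H''-1]$.

Let $y$ start inside the curve $H=H'$. Follow it from its first visit to this curve until it reaches $H=H''$, or until time $T$ if that is earlier. If $\mu^2\int_0^T\lambda^2dt\to0$, then \eqref{coord} and Lemma~\ref{L1} show that, outside an event of probability $o(1)$,
\begin{equation}\label{strip}
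H(y)>H'-1\quad\text{and}\quad\psi(y)\in{\rm int}\,\Sigma_i\quad\text{throughout this period.}
\end{equation}
Here $i$ is chosen from the point of the first visit, using a Lebesgue number of the cover. Under~\eqref{strip} the trajectory cannot reach the level $H''$ without first meeting $\Gamma\cap\{H'+1\leq H\leq H''-1\}$.

Each such meeting is likely to cause a delay. Put $\ell=\mu^{2/(k+1)}$, so that $\mu^{-p_k}=\ell^{1-k}$. Taylor's formula gives $|f(x)|\leq C_0|x-z|^k$ for $z\in\Gamma$, with $C_0$ independent of $z$. Start a \emph{trial} at a stopping time when $y=z\in\Gamma$. End it when $|y-z|=\ell$ or when time $c_0\mu^{-p_k}$ has passed, and call it successful in the second case. During a trial the drift moves $y$ by at most $C_0c_0\ell$, and the stochastic integral has second moment at most $2c_0\ell^2$. For $c_0=\min\{1/(2C_0),1/16\}$ the conditional probability of success is therefore at least $1/2$.

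Let $T=K\mu^{-p_k}$, so that $\mu^2T\to0$. Choose levels $H_0<H_1<\dots<H_J=0$ such that each consecutive pair can serve as $H',H''$, and choose $\delta$ so that the disc $|x|<\delta$ lies inside the curve $H=H_0$. Start trial $j$ at the first visit to $\Gamma\cap\{H_{j-1}+1\leq H\leq H_j-1\}$ after the end of trial $j-1$. Suppose that $\mu$ is small, $\tau_\varepsilon\leq T$, and \eqref{strip} holds for all $J$ pairs. Then by induction trial $j$ ends before the level $H_j$ is reached. Thus all $J$ trials take place before time $T$, and at most $K/c_0$ of them succeed. Comparison with a binomial variable gives
$$\PP(\tau_\varepsilon\leq K\mu^{-p_k})\leq\PP\big({\rm Bin}(J,1/2)\leq K/c_0\big)+o(1),$$
uniformly for $|y_0|<\delta$ and $G\in\mathcal P(1)$. The constant $c_0$ does not depend on $J$, so the right side is less than $\nu$ if $J$ is large and then $\mu$ is small.

\emph{Necessity.} Let $G=I$ and $\mathcal L=f\cdot\nabla+\frac12\mu^2\Delta$. Fix $\Sigma$, a disc $|x|\leq\varepsilon$ inside it, and any $y_0$ with $0<|y_0|<\varepsilon$. Put $\mathcal K=\{H(y_0)-1\leq H\leq0\}$. We bound the mean exit time from $\mathcal K$.

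Consider an arc on which $g$ vanishes to order $j$, where $2\leq j\leq k$. In a thin collar $|h|\leq2\eta$ of this arc in $\mathcal K$, with $X\cdot\nabla h=1$, we have $g=\alpha h^j$ with a smooth $\alpha>0$. Put
$$\ell_j=\mu^{2/(j+1)},\qquad z=h/\ell_j,\qquad F_j(z)=\int_{-\infty}^z\big(1+(s-\Lambda)^2\big)^{-j/2}ds .$$
The function $F_j$ is bounded, and
$$\mathcal LF_j(h/\ell_j)=\ell_j^{\,j-1}F_j'(z)\Big[\alpha z^j+\frac{|\nabla h|^2}{2}\,\frac{j(\Lambda-z)}{1+(z-\Lambda)^2}+\frac{\ell_j}{2}\,\Delta h\Big].$$
The second term in the bracket is positive for $z<\Lambda$ and is bounded independently of $\Lambda$. Fix $\Lambda>0$ so large that the first term is at least twice this bound for $z\geq\Lambda$. For small $\mu$ the bracket is then at least $c(1+z^j)$, and so $\mathcal LF_j(h/\ell_j)\geq c\mu^{p_j}\geq c\mu^{p_k}$. Define
$$\Psi=A_0H+\sum\big(1-\chi(|h|/\eta)\big)F_j(h/\ell_j),$$
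where the sum runs over the arcs of zeros of $g$. Outside the sets $|h|\leq\eta$ we have $g\geq c$, while the sum is bounded in $C^2$ uniformly in $\mu$. Hence $\mathcal L\Psi\geq1$ there if $A_0$ is a large constant and $\mu$ is small. On the sets $|h|\leq\eta$ we have $\mathcal L\Psi\geq c\mu^{p_k}-C\mu^2$, and $p_k<2$. Since $\Psi$ is bounded uniformly in $\mu$, Dynkin's formula shows that the mean exit time from $\mathcal K$ is at most $C\mu^{-p_k}$.

By~\eqref{coord} and Lemma~\ref{L1}, an exit through the inner boundary before time $K\mu^{-p_k}$ has probability $o(1)$. Consequently
$$\limsup_{\mu\to0}\PP(\tau_\varepsilon>K\mu^{-p_k})\leq C(y_0)/K .$$
If $\mu^{p_k}T(\mu)\to\infty$ along a sequence $\mu\to0$, then $\PP(\tau_\varepsilon\leq T)\to1$ along it. The point $y_0$ is arbitrarily close to the origin, so stability fails.
\end{proof}

\section{Stability under damped noise}

The same dichotomy governs stability on the half-line.

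\begin{Th}\label{T3}
A Lyapunov stable equilibrium is stable for all $t\geq0$ for the class $\mathcal P(\lambda)$ in each of the following cases:
\begin{itemize}
\item[(a)] $f$ is $C^1$ near the origin and $\lambda=e^{-at}$ with $a>0$;
\item[(b)] $n=2$, $f$ is analytic near the origin, the origin is not a blocked focus, and $\lambda\in L_2$;
\item[(c)] $n=2$, the origin is a blocked focus of order $k$, and $\lambda=(1+t)^{-a}$ with $a>1/p_k$.
\end{itemize}
In particular, $\lambda=(1+t)^{-a}$ with $a>3/2$ suffices for all Lyapunov stable equilibria of planar analytic systems.
\end{Th}

\begin{proof}
Cases (a) and (b) follow from~\eqref{gen} and~\eqref{caseA} with $T=\infty$.

In case (c) we use the coordinates~\eqref{coord}, with $\Sigma$ inside the disc $|x|<\varepsilon$, and a single pair of levels $H'<H''=0$. Let $y$ start inside the curve $H=H'$. Since $\lambda\in L_2$, property~\eqref{strip} holds with $T=\infty$ outside an event of probability $o(1)$. On the compact set $\{H'-1\leq H\leq0,\ \psi\in\Sigma_i\}$ the function $h=H-\phi_i(\psi)$ satisfies
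$$0\leq f\cdot\nabla h=g\leq C_1h^k .$$
Let $\sigma$ be the time of the first visit to $H=H'$, let $\sigma'$ be the subsequent exit time from this compact set, and let $N$ be the remainder of $h$.

Put $b=1/(k-1)$. Then $a-b>1/2$ and $bk=b+1$. Apply Lemma~\ref{L1} with $\varphi=(1+t)^b$ for each of the finitely many indices $i$. For any fixed $\eta>0$, with probability $1-o(1)$ the tail $R(t)=N(\infty)-N(t)$ satisfies $|R(t)|\leq\eta(1+t)^{-b}$ for all $t$. On $[\sigma,\sigma']$ the function $z=h(y)+R$ is differentiable, and
$$\frac{dz}{dt}\leq C_1\big(|z|+\eta(1+t)^{-b}\big)^k,\qquad z(\sigma)\leq-1+\eta .$$
Choose $\eta<1/3$ with $C_1(3\eta)^k<2b\eta$. Then $z$ starts below the curve $-2\eta(1+t)^{-b}$, and at a first contact its derivative would be smaller than that of the curve. So there is no contact, and $h(y)=z-R<0$ on $[\sigma,\sigma']$. Together with~\eqref{strip}, this shows that the trajectory never reaches $\Sigma$, outside an event of probability $o(1)$. The estimate is uniform in $y_0$ and $G$.
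\end{proof}

\section{Examples}

1. Let $n=1$. If $f$ is analytic and the origin is stable, then $xf(x)\leq0$ near it. Thus $V=x^2$ satisfies \eqref{LF1} and~\eqref{LF2} with $\gamma=0$, and the results of~\cite{Sul} apply. For $f=0$ and $G=\lambda(t)$ the solution is a time-changed Wiener process. Stability fails if $\lambda=1$ and $T\neq o(\mu^{-2})$, or if $\lambda\notin L_2$ and $T=\infty$. This gives the first row of the table.

\medskip

2. Let $n=2$, let $k\geq2$ be even, and put
\begin{equation}\label{ex2}
f(x)=x_2^k\,(x_1-x_2,\ x_1+x_2).
\end{equation}
Both the polar angle and $\log|x|$ have derivative $x_2^k$ along solutions. The line $x_2=0$ consists of fixed points, so the angle changes by less than $\pi$. Hence
\begin{equation}\label{two}
e^{-\pi}|x(0)|\leq|x(t)|\leq e^{\pi}|x(0)|\qquad\text{for all }t\in\mathbb R .
\end{equation}
The origin is a stable blocked focus of order $k$, so every exponent $p_k$ in Theorem~\ref{T2} occurs. The cubic field also shows that the exponent $3/2$ in Theorem~\ref{T3} is exact.

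\begin{Th}\label{T4}
Let $f$ be the field~\eqref{ex2} with $k=2$, let $G=(1+t)^{-3/2}I$, and fix $0<|y_0|<\varepsilon$. Then $\PP(\tau_\varepsilon<\infty)\to1$ as $\mu\to0$.
\end{Th}

\begin{proof}
In the annulus $|y_0|/2<|x|<\varepsilon$ we have $\log|y(t)|=\log|y_0|+\int_0^ty_2^2\,ds+N(t)$. By Lemma~\ref{L1}, an exit through the inner circle has probability $o(1)$. It remains to show that, for fixed $\mu$, the trajectory almost surely leaves the annulus.

If it does not, then $\int_0^\infty y_2^2\,dt<\infty$. The drift in~\eqref{SDE} is then integrable and the stochastic integral converges, so $y$ tends to a point $(\xi,0)$ with $\xi\neq0$. By the symmetry $y\mapsto-y$ it is enough to exclude $\xi>0$. We have $y_2=-(z+R)$, where
$$z(t)=\int_t^\infty(y_1+y_2)\,y_2^2\,ds,\qquad R(t)=\mu\int_t^\infty(1+s)^{-3/2}dw_2(s).$$
For large $t$, therefore, $z\geq0$ and $z'\leq-\xi(z+R)^2/2$. As a function of $\log(1+t)$, the process $(1+t)R(t)$ is a stationary Ornstein--Uhlenbeck process. By ergodicity, almost surely for every $\Lambda>0$ there are arbitrarily large $t_0$ with $R\geq\Lambda/t_0$ on $[t_0,2t_0]$. On such an interval the function $(z+\Lambda/t_0)^{-1}$ takes values in $(0,t_0/\Lambda]$ and has derivative at least $\xi/2$. This is impossible for $\Lambda>2/\xi$.
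\end{proof}

Theorems~\ref{T2}--\ref{T4} give the second row of the table.

\medskip

3. Let $n=3$. Write $r^2=x_1^2+x_2^2$ and $\rho=|x|$, and define a homogeneous polynomial field of degree five by
\begin{equation}\label{ex3}
f(x)=(r^2-x_3^2)(2x_1-x_3)\begin{pmatrix}x_1x_3\\x_2x_3\\-r^2\end{pmatrix}
-12\rho^2x_2x_3\begin{pmatrix}x_1-x_2\\x_1+x_2\\x_3\end{pmatrix}.
\end{equation}
The axis $r=0$ consists of fixed points. Away from it put $x_1+ix_2=re^{i\theta}$ with $\theta\in\mathbb R$, $v=x_3/r$ and $m=\rho^2r^2$. The first column vector in~\eqref{ex3} preserves $\rho$ and $\theta$ and changes $v$ at the rate $-\rho^2/r$. The second preserves $v$ and changes both $\theta$ and $\log\rho$ at unit rate. Hence
\begin{equation}\label{polar}
\frac{d\theta}{dt}=-12\,m\,v\sin\theta,\qquad
\frac{dv}{dt}=m(1-v^2)(v-2\cos\theta),\qquad
\frac{d}{dt}(\log\rho-\theta)=0 .
\end{equation}
We call the half-planes $\theta\in\pi\mathbb Z$ \emph{walls}. They are invariant, so \eqref{two} holds again and the origin is Lyapunov stable. We shall see that the noisy trajectory performs a random walk from wall to wall, and that each step multiplies $\rho$ by about $e^{\pm\pi}$.

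\begin{Th}\label{T5}
Let $f$ be the field~\eqref{ex3}, and let $G=\lambda(t)I$, where $\lambda:[0,\infty)\to(0,1]$ is continuous and $\log\lambda(t)=o(t)$ as $t\to\infty$. Fix a point $y_0$ in the cone $|x_3|<r$ that is not on the $x_2$-axis. Then for every $\varepsilon>|y_0|$
$$\lim_{K\to\infty}\ \liminf_{\mu\to0}\ \PP\big(\tau_\varepsilon\leq K\log\mu^{-1}\big)=1 .$$
\end{Th}

\begin{proof}
Put $L=\log\mu^{-1}$ and $\eta=\mu L^2$. For each fixed $K$ we have $\max_{t\leq KL}|\log\lambda(t)|=o(L)$. A diagonal argument therefore gives a function $\omega=\omega(\mu)$ with
\begin{equation}\label{omega}
\omega=o(L),\qquad \log L+\max_{t\leq KL}|\log\lambda(t)|=o(\omega)\quad\text{for every fixed }K .
\end{equation}
Introduce the variables
$$u=\artanh(\cos\theta),\qquad q=\artanh v,\qquad \mathcal E=\log\cosh u+6\log\cosh q,$$
and the clock $ds=m\,dt$. Along deterministic solutions,
\begin{equation}\label{uq}
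\frac{du}{ds}=12\tanh q,\qquad\frac{dq}{ds}=\tanh q-2\cos\theta,\qquad\frac{d\mathcal E}{ds}=6\tanh^2q,
\end{equation}
where $\cos\theta=\tanh u$. The condition $|\sin\theta|\geq\eta$ means $|u|\leq U$, where $\cosh U=1/\eta$ and $U=L+\OO(\log L)$.

We follow the noisy trajectory through a fixed number of stages, using the strong Markov property. Each stage starts at a time $\OO(L)$, with $\rho$ in a fixed compact subinterval of $(0,\infty)$. Constants may depend on this subinterval and on $y_0$, and the cutoff of $f$ is placed beyond the region considered. All assertions about a stage hold with probability $1-o(1)$, uniformly in its initial data.

To justify the estimates, we interrupt a stage if it lasts for time $L^2$, if $|q|$ reaches $L/3$, or if $\log\rho$ changes by $2\pi$. Until then $m$ lies between positive constants, so the two clocks are comparable. The estimates below exclude the first two interruptions. They also exclude the third, because $\theta$ changes by less than $\pi$ in a stage, while $\log\rho-\theta$ changes by $o(1)$ by Lemma~\ref{L1}.

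For $q$, Lemma~\ref{L1} applies with $M=C\mu^{-2/3}$. For $u$ and $\mathcal E$ it applies with $M=C/\eta$ as long as $|u|\leq U$. In both cases $D\to0$. Thus \emph{the noisy trajectory satisfies the integrated form of~\eqref{uq} on every subinterval of a stage, with an error $o(1)$}; for $u$ and $\mathcal E$ we claim this only in Stages 1 and 4, where $|u|\leq U$.

The field is odd, and $x\mapsto-x$ sends $(\theta,u,q)$ to $(\theta+\pi,-u,-q)$. When we study the motion near a wall, we may therefore take it to be $\theta=0$.

\emph{Stage 1: reaching the first wall.} If $y_0$ lies on a wall, this stage is omitted. Otherwise we run it until $|u|=U$. Put $q_*=\max\{2,|q(0)|\}$. During an excursion of $q$ above $q_*$, the drift of $u$ is greater than $11$. After $s$-time $(U+2)/11$ we have $u\geq1$, and from then on the drift of $q$ is negative. Before that it is at most $3$. The same reasoning applies below $-q_*$, so
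$$|q|\leq q_*+3(U+2)/11+o(1)\leq0.3\,L .$$
The assumption on $y_0$ gives $\mathcal E(0)>0$, and by~\eqref{uq} we have $\mathcal E\geq\mathcal E(0)/2$ throughout. For a small fixed $\kappa>0$, the inequality $|q|\leq\kappa$ cannot hold on a whole unit interval of $s$. Indeed, on such an interval $|\tanh u|\geq c$ with $c$ independent of $\kappa$, and $q$ would change by at least $2c-\kappa-o(1)>2\kappa$. Since the drift of $q$ is bounded, $\int\tanh^2q\,ds$ has a positive lower bound on unit intervals. So $\mathcal E$ grows at least linearly. As $\mathcal E\leq3L$, the stage ends in time $\OO(L)$.

Suppose that it ends with $u=U$. Then $q\geq-1$ at that moment. Otherwise $q<-1/2$ during the last $1/10$ of a unit of $s$, and $u$ would have exceeded $U$ earlier. Whether or not the stage was omitted, we have reached, up to symmetry, a state with
\begin{equation}\label{arrive}
|\theta|\leq2\eta,\qquad -q_*\leq q\leq0.3\,L .
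\end{equation}

\emph{Stage 2: waiting near the wall.} Start from~\eqref{arrive}. If $q\leq\omega$, this stage is omitted. Otherwise we run it until $q=\omega$. Since $v>0$, the drift of $\theta$ points towards $0$ as long as $|\theta|<\pi$. By Lemma~\ref{L1}, the oscillation of the remainder of $\theta$ has mean $\OO(\mu L)$, so with high probability it is at most $\eta$. Counting from the last zero of $\theta$, or from the start if there is none, we get $|\theta|\leq3\eta$ throughout. The drift of $q$ is then at most $-1/2$, and the stage ends in time $\OO(L)$.

\emph{Stage 3: choosing a side.} The initial state has $|\theta|\leq3\eta$ and $q=q_0\in[-q_*,\omega]$. We count time from the start of the stage and shift $\lambda$ accordingly. Let $\bar x(t)$ be the deterministic solution with the same initial $\rho$ and $q$ and with $\theta=0$; a bar marks values along it. Then $\bar\rho$ is constant and $d\bar q/dt=\bar m(\tanh\bar q-2)$. We end the stage at the time $t_1=\OO(\omega)$ at which $\bar q=-\omega$. Gronwall's inequality gives
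\begin{equation}\label{gron}
\max_{t\leq t_1}|y-\bar x|\leq C\eta\,e^{C\omega}=\mu^{1-o(1)} .
\end{equation}
The second component of~\eqref{ex3} has the form $\beta(x)x_2$ with a polynomial $\beta$. From $x_2=r\sin\theta$ and~\eqref{polar} we find $\beta(\bar x)=\bar r'/\bar r-12\bar m\tanh\bar q$. The equation $b'=\beta(\bar x)b$ therefore has the solution
$$b(t)=\bar r(t)\,e^{\Theta(\bar q(t))},\qquad \Theta(q)=\int_0^q\frac{12\tanh z}{2-\tanh z}\,dz\geq0 .$$
Note that $b\geq c$, $\Theta(\omega)=12\omega+\OO(1)$ and $\Theta(-\omega)=4\omega+\OO(1)$. By~\eqref{gron}, $|(\beta(y)-\beta(\bar x))y_2|\leq\mu^{2-o(1)}$. Variation of constants now yields
\begin{equation}\label{coin}
\frac{y_2(t_1)}{b(t_1)}=\frac{y_2(0)}{b(0)}+Z+\OO(\mu^{3/2}),\qquad Z=\mu\int_0^{t_1}\frac{\lambda}{b}\,dw_2 .
\end{equation}
Given the past, $Z$ is a centred Gaussian variable. Its standard deviation $\varsigma$ satisfies
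$$\mu e^{-\omega/2}\leq\varsigma\leq C\mu\sqrt\omega .$$
For the lower bound use~\eqref{omega} and the time interval on which $-q_*-1\leq\bar q\leq-q_*$; its length is at least $c$, and $b\leq C$ on it. The density of $Z$ is at most $1/\varsigma$. So with high probability the left side of~\eqref{coin} lies between $\mu e^{-\omega}$ and $C\eta$ in absolute value. At the end of the stage, therefore,
\begin{equation}\label{leave}
\mu e^{2\omega}\leq|\theta|\leq\mu e^{5\omega},\qquad q=-\omega+o(1).
\end{equation}
If $q_0=\omega$, then $|y_2(0)|/b(0)\leq C\eta e^{-12\omega}=o(\varsigma)$. In that case each sign of $\theta$ in~\eqref{leave} has conditional probability $1/2+o(1)$.

\emph{Stage 4: crossing to the next wall.} By~\eqref{leave}, initially $u=L+\OO(\omega)$ and $u\leq U-\omega$. We count $s$ from the start and run the stage until $|u|=U$ or $q=-\omega/2$. During this time $\tanh q=-1+o(1)$, so
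$$u(s)=u(0)-(12+o(1))s+o(1).$$
Thus $u$ does not return to $U$, and the stage ends by $s=L/6+o(L)$. The drift of $q$ equals $-1-2\tanh u+o(1)$. It is negative for $s\leq L/13$, so $q\leq-\omega+o(1)$ on that interval. Integration also gives
$$q(s)=\begin{cases}-3s+o(L),& s\leq L/12,\\ -L/4+(s-L/12)+o(L),& s\geq L/12.\end{cases}$$
Hence $q$ reaches neither $-\omega/2$ nor $-L/3$. The stage ends with $u=-U$ and $q=-L/6+o(L)$, near the wall $\theta=\pm\pi$ on the side chosen in Stage~3. After applying the symmetry we are again in a state~\eqref{arrive}, now with $q=L/6+o(L)>\omega$. The next Stage~3 will therefore start with $q_0=\omega$.

\emph{Conclusion.} Fix $J$ and repeat Stages 2--4 a total of $J$ times. Let $\theta=\pi S_0,\dots,\pi S_J$ be the walls at which the trajectory successively arrives. With probability $1-o(1)$ all these arrivals occur before a time $C_JL$, and at the $j$th one
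$$|y|=|y_0|\exp\big(\pi S_j-\theta(0)+o(1)\big).$$
In particular, the radii stay in a fixed compact subinterval of $(0,\infty)$, as was assumed. We have $|\pi S_1-\theta(0)|\leq2\pi$, and $(S_j-S_1)_{1\leq j\leq J}$ converges in law to a simple symmetric random walk. Choose an integer $d$ with $|y_0|e^{\pi(d-3)}>\varepsilon$. Then $\liminf_{\mu\to0}\PP(\tau_\varepsilon\leq C_JL)$ is at least the probability that this walk reaches $d$ within $J-1$ steps. That probability tends to $1$ as $J\to\infty$.
\end{proof}

The cone in Theorem~\ref{T5} contains points arbitrarily close to the origin. With $\lambda=1$, the theorem shows that the equilibrium is not stable on $[0;T]$ unless $T=\OO(\log\mu^{-1})$. For any $\lambda$ with $\log\lambda(t)=o(t)$, it shows that the equilibrium is not stable for all $t\geq0$. For $n>3$ we append the equations $dx_j/dt=0$, $j\geq4$. Together with Theorems~\ref{T1} and~\ref{T3}(a), this gives the third row of the table.

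\begin{Rem}
Let $\phi^t$ be the flow of~\eqref{ex2} or~\eqref{ex3}. By~\eqref{two}, the analytic function $V(x,t)=e^{2\pi}|\phi^{-t}(x)|^2$ satisfies $|x|^2\leq V\leq e^{4\pi}|x|^2$ and is constant along solutions. So both examples satisfy~\eqref{LF1} with $\gamma=0$. The derivative bounds~\eqref{LF2} therefore cannot be omitted from Remark~2 or Theorem~2 of~\cite{Sul}, even for polynomial systems.
\end{Rem}

\begin{Rem}
In the instability results for $n\geq2$ the point $y_0\neq0$ is fixed before $\mu\to0$, which is what is needed to violate Definition~\ref{D1}. We make no claim that the time scales are sharp for the single initial condition $y_0=0$.
\end{Rem}

\end{document}
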